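# What a Generator Is Worth: The Minimax Exchange Rate Between Real and Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic data is plentiful but biased, while real data is accurate but scarce. We determine how well the two can be combined for an arbitrary hypothesis class. Let $\mathfrak R(n)$ be the worst-case Rademacher complexity of the class on $n$ points. Given $N$ real and $M$ synthetic samples whose laws are within Hellinger distance $\tau$, the minimax excess risk under the linear classification loss is
$$\tau\,\mathfrak R(N\tau^2)+\mathfrak R(N+M)$$
up to universal constants. The upper bound holds for every bounded loss and is attained by reweighting individual examples. For learnable classes, the two sources together beat the better source by an unbounded factor exactly when $\sqrt n\,\mathfrak R(n)$ is unbounded. For Lipschitz classes in dimension $d\ge3$, the generator multiplies the effective sample size by order $\tau^{2-d}$. A single mixing weight can miss this gain entirely, even when chosen in hindsight. We also characterize the rate under a Wasserstein constraint, up to a logarithm in fixed dimension, and under domain shift.

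## 1 INTRODUCTION

Models in medicine and the sciences are often trained on a small real dataset together with samples from a generative model. The real sample has the right distribution but a large sampling error. The synthetic sample can be made arbitrarily large, but its bias does not shrink.

Shidani et al. (2026) study this trade-off through the mixed loss
$$\mathcal R_\lambda(h)=\frac{1-\lambda}{N}\sum_{i=1}^N\ell(h,z_i)+\lambda\,\mathbb E_{z\sim p'}\,\ell(h,z),\tag{1}$$
where $p'$ is the synthetic distribution. They prove upper bounds that are U-shaped in $\lambda$. They also observe that the usual Rademacher analysis of pooled data recommends either no synthetic data or an unlimited amount, and they regard that analysis as too loose.

Upper bounds for one algorithm cannot settle how useful a generator is. Minimax results from transfer learning even suggest that it adds little: the best rate expressible through the usual comparisons of source and target risks is that of the better source alone (Hanneke and Kpotufe, 2024). Faster rates are known under additional structure, such as covariate distributions that cover different regions. Appendix F reviews this literature. The basic question remains:

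<p align="center"><i>"If we know only that a generator is close to the real distribution, how many real samples is it worth?"</i></p>

We answer it with one formula that applies to every class. Rademacher complexity does determine the trade-off, once it is evaluated at the sample size $N\tau^2$ and multiplied by the generator's error $\tau$.

**Contribution.**

- We prove the law $\tau\mathfrak R(N\tau^2)+\mathfrak R(N+M)$, with no logarithmic gap and no regularity assumption on the class. It also gives the minimax rate of estimation in every bounded integral probability metric (Section 3).
- We characterize the classes for which the sources are complementary, derive the optimal synthetic-to-real ratio, and show that minimizing (1) can be polynomially suboptimal (Sections 2 and 3).
- We obtain corresponding laws for generators that are close in Wasserstein distance (Section 4) and for domain shift (Section 5).

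## 2 MOTIVATION: SYNTHETIC DATA IN NONPARAMETRIC CLASSIFICATION

Take labels $y\in\{\pm1\}$, predictors $h:\mathcal X\to[-1,1]$, and the *linear loss*
$$\ell(h,(x,y))=1-yh(x).$$
On this range it coincides with the absolute loss and the hinge loss.

We start with an informal calculation for 1-Lipschitz predictors on $[0,1]^d$, $d\ge3$. Real data alone gives excess risk $N^{-1/d}$. Unlimited synthetic data at distance $\tau$ gives $\tau$.

Now split the domain into $n$ cubes. Within each label, reweight the synthetic data so that every cube has its real empirical frequency. Two errors remain:

- Mass of order $\tau$ is misplaced, but only within its own cube. This costs $\tau n^{-1/d}$.
- The cube frequencies are noisy. This costs $n^{-1/d}\sqrt{n/N}$.

The errors balance at $n=N\tau^2$, giving $\tau^{1-2/d}N^{-1/d}$. When $\tau=N^{-1/d}$, each source alone has error $N^{-1/d}$, while the combination has error $N^{-2/d+2/d^2}$. In high dimension this is nearly the square.

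Theorem 3.1 makes this rate rigorous. The next result shows, on a simple class of the same complexity, that a scalar weight does not attain it.

**Proposition 2.1 (Suboptimality of the Mixed Loss).** *Let $d>2$, and let $\mathcal H$ consist of all functions on $\{1,2,\dots\}$ with $h(j)=\pm j^{-1/d}$. Its worst-case Rademacher complexity on $n$ points is of order $n^{-1/d}$. If $\tau\le1$ and $N\tau^2\ge256$, there are $p,p'$ within Hellinger distance $\tau$ such that any minimizers $h_\lambda$ of (1) satisfy*
$$\mathbb E\inf_{\lambda\in[0,1]}\Big[r(h_\lambda)-\inf_{\mathcal H}r\Big]\ \ge\ c\min\{\tau,N^{-1/d}\},$$
*where $r$ is the risk under $p$ and $c>0$ is universal.*

The proof is in Appendix B. On this class the squared loss is twice the linear loss plus a term independent of $h$, so the separation also holds for squared loss.

## 3 GENERALIZATION ERROR

Let $\ell:\mathcal H\times\mathcal Z\to\mathbb R$ be bounded. The learner receives $N$ i.i.d. samples from $p$ and, independently, $M$ i.i.d. samples from $p'$, with $N+M\ge1$. Write $qf=\int f\,dq$, $r(h)=p\,\ell(h,\cdot)$ and $\|q\|_{\mathcal F}=\sup_{f\in\mathcal F}|qf|$.

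Fix $h_0\in\mathcal H$ and let $\mathcal F=\{\ell(h,\cdot)-\ell(h_0,\cdot):h\in\mathcal H\}$, so that $0\in\mathcal F$. With independent random signs $\varepsilon_i$, define
$$\mathfrak R(n)=\sup_{z_1,\dots,z_n}\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_if(z_i).$$
For real $u\ge0$, set $\mathfrak R(u)=\mathfrak R(\max\{1,\lceil u\rceil\})$. For the linear loss, this is the Rademacher complexity of $\mathcal H$ itself. We exclude the trivial case $\mathfrak R(1)=0$.

We use the Hellinger distance capped at one:
$$H(p,p')^2=\min\Big\{1,\ \int\big(\sqrt{dp}-\sqrt{dp'}\big)^2\Big\}.$$
Thus $\mathrm{TV}\le H\le\sqrt{\mathrm{KL}}$, and $H\le1$ is no restriction. The minimax excess risk is
$$\mathcal E(N,M,\tau)=\inf_{\hat h}\ \sup_{H(p,p')\le\tau}\mathbb E\Big[r(\hat h)-\inf_{\mathcal H}r\Big],$$
where $\hat h$ ranges over all randomized learners with values in $\mathcal H$.

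Constants $c,C$ and the symbols $\lesssim,\asymp$ are universal, except in statements about particular classes. Suprema and selections are assumed measurable, as they are for countable classes. An optimum that is not attained is approximated arbitrarily well.

### 3.1 Synthetic Data As A Base Measure

Our estimator starts from the synthetic sample and changes its weights as little as possible while matching the real data on a small set of test functions. These functions play the role of the cubes in Section 2.

Suppose $M>N\ge2$. Take two disjoint real subsamples of size $N'=\lfloor N/2\rfloor$, with empirical measures $\hat p_1$ and $\hat p_2$. Let $z_1,\dots,z_{N'}$ be the first subsample, and let $z'_1,\dots,z'_M$ be the synthetic sample, with empirical measure $\hat p'$. For $\theta=(u,v)\in[0,1]^{M}\times[0,1]^{N'}$, put
$$p_\theta=\frac1M\sum_{i}(1-u_i)\delta_{z'_i}+\frac1{N'}\sum_{i}v_i\delta_{z_i},\qquad \|\theta\|^2=\frac1M\sum_iu_i^2+\frac1{N'}\sum_iv_i^2 .$$

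Let $\mu=(\hat p'+\hat p_1)/2$, and let $n$ range over the powers of two in $[1,2N]$. Using only $\mu$, choose nested sets $0\in G_n\subset\mathcal F$ with $\log|G_n|\le Cn$, such that $G_n$ is a $C\mathfrak R(n)$-net of $\mathcal F$ in $L^2(\mu)$. Lemma C.3 shows that these exist. For a large universal constant $C_0$, set $\eta_n=C_0\sqrt{n/N}\,\mathfrak R(n)$, and let $\hat\theta$ minimize
$$\underbrace{\max_n\big(\|p_\theta-\hat p_2\|_{G_n}-\eta_n\big)_+}_{D(\theta)}\ +\ \underbrace{\min_n\big(\eta_n+C_0\mathfrak R(n)\|\theta\|\big)}_{\Pi(\theta)}.\tag{2}$$
The learner then minimizes the weighted loss $p_{\hat\theta}\,\ell(h,\cdot)$. This procedure does not use $\tau$.

**Theorem 3.1 (Exchange Law).** *Let $\tau\in(0,1]$ and*
$$\Phi=\tau\,\mathfrak R(N\tau^2)+\mathfrak R(N+M).$$

*(a) For every bounded class $\mathcal F\ni0$, there is a nonnegative weighting $\hat p$ of the $N+M$ examples such that $\mathbb E\|\hat p-p\|_{\mathcal F}\le C\Phi$ whenever $H(p,p')\le\tau$. Hence $\mathcal E(N,M,\tau)\le2C\Phi$ for every bounded loss. If $M>N$ and $N\tau^2>1$, one may take $\hat p=p_{\hat\theta}$.*

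*(b) For every class $\mathcal H\subset[-1,1]^{\mathcal X}$ with the linear loss,*
$$\mathcal E(N,M,\tau)\asymp\Phi .$$

*(c) If the members of $\mathcal F$ vanish at a common point, then every estimator of $(pf)_{f\in\mathcal F}$ has expected uniform error at least $c\Phi$ for some pair with $H(p,p')\le\tau$.*

The proof is in Appendix C. Replacing each $f$ by $f-f(z_0)$ does not change the estimation problem, so (a) and (c) cover every bounded integral probability metric. The lower bounds use pairs with $|dp/dp'-1|\le\tau$. The theorem therefore holds unchanged under $\mathrm{KL}(p\|p')\le\tau^2$ or $\chi^2(p\|p')\le\tau^2$.

The next two corollaries concern the linear loss.

**Corollary 3.1.1 (Optimal Synthetic Sample Size).** *If $\mathfrak R(n)\asymp n^{-1/d}$ with $d>2$, and $N\tau^2\ge1$, then*
$$\mathcal E(N,M,\tau)\asymp\big(\min\{N+M,\ N\tau^{2-d}\}\big)^{-1/d}.$$

This follows by substitution. Up to constants, a synthetic example is worth a real one until the total reaches $N\tau^{2-d}$. The optimal ratio is therefore $1+M^\star/N\asymp\tau^{2-d}$, independently of $N$. It is a saturation point, since an optimal learner can discard surplus data.

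**Corollary 3.1.2 (When the Sources Are Complementary).** *Suppose $\mathfrak R(n)\to0$. Then*
$$\sup_{N,M\ge1,\ \tau}\ \frac{\min\{\mathcal E(N,0,\tau),\ \mathcal E(0,M,\tau)\}}{\mathcal E(N,M,\tau)}<\infty\quad\Longleftrightarrow\quad\sup_n\sqrt n\,\mathfrak R(n)<\infty .$$

The all-or-nothing calculation of Shidani et al. (2026) assumes $\mathfrak R(n)=O(n^{-1/2})$. That is precisely the case in which discarding one source is minimax optimal up to a constant depending on the class.

Those authors also ask about total variation. The same law holds there up to one logarithm, with the lower bounds inherited from $\mathrm{TV}\le H$.

**Proposition 3.2 (Total Variation).** *If only $\mathrm{TV}(p,p')\le\tau$ is known, a nonnegative weighting attains*
$$\mathbb E\|\hat p-p\|_{\mathcal F}\lesssim\tau\log(e/\tau)\,\mathfrak R(N\tau^2)+\mathfrak R(N+M).$$

## 4 GENERATORS CLOSE IN WASSERSTEIN DISTANCE

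A generator may be geometrically close to the real distribution and still be singular to it. Let $\mathcal Z=\mathbb T^d\times\mathcal Y$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. As is natural for a class-conditional generator, write $\mathcal W_2(p,p')\le w$ if some coupling has $y=y'$ and $\mathbb E\,\mathrm{dist}(x,x')^2\le w^2$. Let $\mathcal E_{\mathcal W}(N,M,w)$ be the minimax excess risk under this constraint.

The relevant complexity is now that of the increments of the class. Let $\mathfrak R_\delta$ be the worst-case Rademacher complexity of the functions
$$(x,x',y)\mapsto f(x,y)-f(x',y),\qquad f\in\mathcal F,$$
on the set $\{\mathrm{dist}(x,x')\le\delta\}$.

**Theorem 4.1 (Wasserstein Exchange Law).** *Let $w\in(0,1/2]$, $J=\lceil\log_2(1/w)\rceil$ and*
$$\Psi_j=2^{-j}\,\mathfrak R_{2^jw}(4^{-j}N)+\mathfrak R(N+M),\qquad0\le j<J.$$
*For every bounded loss, $\mathcal E_{\mathcal W}\le C\sqrt d\,\sum_j\Psi_j$. For every class with the linear loss, $\mathcal E_{\mathcal W}\ge c\max_j\Psi_j$.*

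The estimator adds noise of increasing size to both samples and applies Theorem 3.1 at each noise level. Proofs for this section are in Appendix D.

**Corollary 4.1.1 (Smooth Classes).** *Take the unit Hölder ball of order $1\le\beta<d/2$ with the linear loss, and let $M$ be sufficiently large. For $N^{-1/2}\le w\le\min\{N^{-1/d},1/2\}$,*
$$\mathcal E_{\mathcal W}(N,M,w)\asymp w\,(Nw^2)^{-\frac{\beta-1}{d-2}} .$$

Real data alone gives $N^{-\beta/d}$, and synthetic data alone gives $w$. For $\beta>1$, the combination improves on both inside this range. For Lipschitz classes, $\beta=1$, no learner improves on the better source under a Wasserstein guarantee alone.

## 5 DOMAIN ADAPTATION

Now let risk be measured under a target distribution $p^\star$ from which no samples are available. Suppose $H(p^\star,p)\le\kappa$ and $H(p^\star,p')\le\tau$.

**Theorem 5.1 (Exchange Law under Domain Shift).** *Let $0<\kappa\le\tau\le1$. For every class with the linear loss, the minimax excess target risk is of order*
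$$\kappa\,\mathfrak R(1)+\tau\,\mathfrak R(N\tau^2)+\mathfrak R(N+M).$$
*For $\tau\le\kappa$, exchange $(\kappa,N)$ with $(\tau,M)$. The upper bound holds for every bounded loss.*

The more accurate source sets an error floor and serves to correct the other source. See Appendix E for the proof.

## 6 INSIGHTS FOR PRACTITIONERS

**How much to generate.** Synthetic data improves the minimax rate until $\mathfrak R(N+M)$ falls to $\tau\mathfrak R(N\tau^2)$. For slowly decaying learning curves, this can require a very large ratio. A U-shaped validation curve for pooled training therefore does not show that the generator is exhausted.

**How to use the real data.** Real data should correct the weights of synthetic examples. The appropriate test class has log-cardinality of order $N\tau^2$, so a better generator calls for a coarser correction.

**Which distance to report.** For Lipschitz classes, a KL guarantee yields a gain over both sources and a Wasserstein guarantee does not.

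## 7 CONCLUSION

In the minimax sense, a generator at Hellinger distance $\tau$ rescales the learning curve from $\mathfrak R(N)$ to $\tau\mathfrak R(N\tau^2)$. The curve $N^{-1/2}$ is invariant under this rescaling, which explains why parametric analyses find no improvement in rate over the better source. Slower curves are not invariant, and reweighting realizes the full gain.

# Appendices

## A LIMITATIONS

1. The learning lower bounds concern the linear loss and learners with values in the class. Losses with curvature, or predictors outside the class, may allow faster rates.
2. The results are worst-case over $(p,p')$ and assume that the generator is independent of the real sample.
3. The estimator uses the function $\mathfrak R$ and exponentially large nets. We make no claim of computational efficiency.
4. We do not know whether the logarithm in Proposition 3.2 is needed, or how to close the gap in Theorem 4.1 for every class.

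## B THE MIXED LOSS MISSES THE OPTIMAL RATE

**Proof of Proposition 2.1.** The points $1,\dots,n$ give $\mathfrak R(n)\ge n^{-1/d}$. If point $j$ is used $n_j$ times, the complexity is at most
$$\frac1n\sum_jj^{-1/d}\sqrt{n_j}\le n^{-1/2}\Big(\sum_{j\le n}j^{-2/d}\Big)^{1/2}\lesssim n^{-1/d}.$$

Under both distributions, let $x=1$ with probability $1/2$, and otherwise let $x$ be uniform on $\{2,\dots,N+1\}$. For $x\ge2$, the label has mean $1/2$. For $x=1$, it has mean $\tau/4$ under $p$ and $-3\tau/4$ under $p'$. Then $H^2\le\sum(p-p')^2/(p+p')\le\tau^2/3$.

Let $\hat m_j$ and $m'_j$ be the means of $y\mathbf 1_{x=j}$ under the real sample and under $p'$. The sign of $h_\lambda(j)$ is that of $(1-\lambda)\hat m_j+\lambda m'_j$ whenever this is nonzero.

By Chebyshev's inequality, the event $A=\{\hat m_1<3\tau/8\}$ fails with probability at most $8/(N\tau^2)\le1/32$. On $A$, every $\lambda\ge1/2$ gives the wrong sign at $x=1$, which costs $\tau/4$.

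Let $K\le N$ count the points $j\ge2$ that are observed exactly once and with label $-1$. Then $\mathbb EK/N=\frac18(1-\frac1{2N})^{N-1}\ge1/16$. Every $\lambda<1/2$ gives the wrong sign at each such point, since $\hat m_j=-1/N$ and $m'_j=1/(4N)$. Each costs at least $(N+1)^{-1/d}/(2N)$.

Simultaneously for all $\lambda$, the excess risk is thus at least
$$\min\{\tau/4,\ (N+1)^{-1/d}/2\}\cdot\mathbf 1_AK/N.$$
Finally, $\mathbb E[\mathbf 1_AK/N]\ge1/16-1/32$. ∎

## C GENERALIZATION BOUND WITH REWEIGHTED SYNTHETIC DATA

### C.1 Lemmata

We use the following standard facts (Ledoux and Talagrand, 1991; Vershynin, 2018). The $\gamma_i$ are independent standard Gaussians.

- **Symmetrization.** For an i.i.d. empirical measure $\nu_n$, we have $\mathbb E\sup_f(\nu-\nu_n)f\le2\,\mathbb E\sup_f\frac1n\sum\varepsilon_if(z_i)$. If the class contains $0$, the same bound with factor $4$ holds for $\sup_f|(\nu-\nu_n)f|$.
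- **Contraction.** Composing each coordinate with an $L$-Lipschitz function multiplies a Rademacher average by at most $L$. A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average.
- **Sudakov minoration.** If $K$ centered jointly Gaussian variables are $\epsilon$-separated in $L^2$, their expected maximum is at least $c\epsilon\sqrt{\log K}$.
- **Sudakov–Fernique.** For centered Gaussian processes, if $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\max X\le\mathbb E\max Y$.

**Lemma C.1.** *Every bounded class has the following properties.*

1. *$\mathfrak R(n)$ is nonincreasing, $n\mathfrak R(n)$ is nondecreasing, and $|f-f'|\le2\mathfrak R(1)$ for all $f,f'$ in the class.*
2. *$\sqrt k\,\mathfrak R(k)\le2\sqrt n\,\mathfrak R(n)$ for $k\le n$.*
3. *For finitely many weights $a_i\in[0,1]$ with sum $S$, and any $n\ge1$,*
$$\mathbb E\sup_f\sum_i\varepsilon_ia_if(z_i)\le(S+2\sqrt{Sn})\,\mathfrak R(n).$$
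4. *$\mathbb E\sup_f\sum_{i=1}^n\gamma_if(z_i)\le4n\,\mathfrak R(n)$.*

*Proof.* (1) A sum of $n+1$ terms is $1/n$ times the sum of its $n+1$ leave-one-out sums, which gives the first claim. Averaging over the last sign gives the second. The third follows from $\mathfrak R(1)=\frac12\sup_z(\sup_ff(z)-\inf_ff(z))$.

(2) Repeat each of $k$ points $q=\lfloor n/k\rfloor\ge n/(2k)$ times. By Khintchine's inequality, a sum of $q$ signs has mean absolute value at least $\sqrt{q/2}$. Jensen's inequality and (1) give $n\mathfrak R(n)\ge\sqrt{q/2}\,k\mathfrak R(k)\ge\frac12\sqrt{nk}\,\mathfrak R(k)$.

(3) Write $a_i=\int_0^\infty\mathbf 1_{a_i>s}\,ds$ and $K_s=\#\{i:a_i>s\}$. The left side is at most $\int K_s\mathfrak R(K_s)\,ds$. By (1) and (2), $K\mathfrak R(K)\le(K+2\sqrt{Kn})\mathfrak R(n)$ for every integer $K\ge0$. Integrate over $s\in[0,1]$ and use concavity.

(4) Use the same decomposition with $a_i=|\gamma_i|$. Now $K_s\le n$ and $\mathbb EK_s\le ne^{-s^2/2}$. By (2), the average is at most $2n\mathfrak R(n)\int_0^\infty e^{-s^2/4}ds\le4n\mathfrak R(n)$. ∎

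In the next two lemmas, $\mu$ is any finitely supported probability measure and $k\ge1$ is an integer.

**Lemma C.2 (Nets in Measure).** *For $\rho\in(0,1]$, the class $\mathcal F$ has a partition into at most $\exp(Ck\log^2(e/\rho))$ cells such that $\mu(|f-f'|>C\mathfrak R(k))\le2\rho$ whenever $f,f'$ share a cell.*

*Proof.* **Weak approximation.** Let $\mathbf z$ be a multiset of $k$ points, with empirical measure $\nu_{\mathbf z}$. Sudakov minoration and Lemma C.1(4) give a set $\mathcal N(\mathbf z)\subset\mathcal F$ of size at most $e^k$ that is a $C\mathfrak R(k)$-net in $L^2(\nu_{\mathbf z})$.

For any finitely supported $\nu$, symmetrization and contraction show that some $\mathbf z$ from its support satisfies
$$\nu|f-f'|\le\nu_{\mathbf z}|f-f'|+4\mathfrak R(k)\qquad\text{for all }f,f'\in\mathcal F.$$
By Markov's inequality, with $s=C'\mathfrak R(k)$,
$$\text{every }f\in\mathcal F\text{ has some }g\in\mathcal N(\mathbf z)\text{ with }\nu(|f-g|>s)\le1/4.\tag{3}$$

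**Counting a packing.** Let $G\subset\mathcal F$ be finite, with $\mu(|f-f'|>2s)>\rho$ for distinct members. We bound $L=\log|G|$, and may assume $L\ge k$.

Draw $m=\lceil17L/\rho\rceil$ points from $\mu$. By Chernoff's bound, a given pair differs by more than $2s$ on more than $\rho m/2$ of them, except with probability $e^{-\rho m/8}<e^{-2L}$. Fix $m$ points for which this holds for all pairs. Let $\mathcal U$ be the union of the sets $\mathcal N(\mathbf z)$ over the $k$-multisets of these points. Then
$$\log|\mathcal U|\le k\big(2+\log(1+m/k)\big).$$

Fix $f\in G$. By (3) and the minimax theorem for finite games, there is a random $g\in\mathcal U$ with $\Pr(|f(z)-g(z)|>s)\le1/4$ at each of the $m$ points. Take $T$ independent copies, where $T$ is the least odd integer that is at least $8\log(4/\rho)$. By Hoeffding's inequality, their pointwise median misses $f(z)$ by more than $s$ with probability at most $e^{-T/8}\le\rho/4$.

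Hence some tuple in $\mathcal U^T$ has a median within $s$ of $f$ on all but at most $\rho m/4$ points. Distinct members of $G$ cannot share such a tuple, so $L\le T\log|\mathcal U|$.

With $x=L/k$ and $\Lambda=\log(e/\rho)$, this gives $x\le C\Lambda(\Lambda+\log x)\le C\Lambda^2+C\Lambda\sqrt x$. Thus $L\lesssim k\Lambda^2$.

Take a maximal $G$, and assign each $f\in\mathcal F$ to a member $g$ with $\mu(|f-g|>2s)\le\rho$. This defines the partition. ∎

**Lemma C.3 (Nets in $L^4$).** *The class $\mathcal F$ has a partition into at most $e^{Ck}$ cells of $L^4(\mu)$-diameter at most $C\mathfrak R(k)$.*

*Proof.* Let $t=\mathfrak R(k)$ and $J=\lceil\log_4k\rceil$. For $0\le j\le J$, apply Lemma C.2 with $k_j=\lceil k4^{-j}\rceil\le5k4^{-j}$ and $\rho_j=32^{-j}$. The common refinement has log-cardinality at most $C\sum_jk_j(j+1)^2\lesssim k$.

By Lemma C.1(2), $\mathfrak R(k_j)\le2^{j+1}t$. Two functions in one cell therefore satisfy
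$$\mu(|f-f'|>C2^jt)\le2\cdot32^{-j}\qquad(0\le j\le J).$$
Also, $|f-f'|\le2\mathfrak R(1)\le4\cdot2^Jt$ everywhere. Hence $\mu|f-f'|^4\lesssim t^4\sum_j16^j32^{-j}\lesssim t^4$. ∎

The nested nets of Section 3.1 are obtained by choosing one function per cell, taking unions over smaller powers of two, and adding $0$.

**Lemma C.4 (Complexity of a Small Subclass).** *If $G\subset\mathcal F$ and $\log|G|\le n$, then for any $N$ and any points $z_1,\dots,z_N$,*
$$\mathbb E\max_{g\in G}\frac1N\sum_{i=1}^N\varepsilon_ig(z_i)\le C\sqrt{n/N}\ \mathfrak R(n).$$

*Proof.* Let $\mu$ be the empirical measure of the points, $t=\mathfrak R(n)$, and $X_g=N^{-1/2}\sum_i\gamma_ig(z_i)$. It suffices to prove $\mathbb E\max_gX_g\lesssim\sqrt n\,t$. We compare $X$ with a process built on only $n$ points.

Put $J=\lceil\log_4n\rceil$. For $0\le j<J$, let $\mathcal A_j$ be the partition of $G$ induced by Lemma C.3 with $k=\lceil n4^{-j}\rceil$. Let $\mathcal A_J=\{G\}$, and let $\mathcal A_{-1}$ consist of singletons. Then $\log|\mathcal A_j|\lesssim n4^{-j}$, and by Lemma C.1 the cells of $\mathcal A_j$ have $L^4(\mu)$-diameter at most $C2^jt$.

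Let $b_j=2^{4j/3}t$ and $\varphi_j(x)=\min\{x^2,b_j^2\}$, which is $2b_j$-Lipschitz. Draw $\tilde z_1,\dots,\tilde z_n$ from $\mu$, with empirical measure $\mu_n$. Symmetrization and contraction give
$$\mathbb E\max_{g,g'\in G}(\mu-\mu_n)\varphi_j(g-g')\le8b_jt.$$
These maxima are nonnegative. Divide by $(j+1)^2b_jt$ and sum over $j$. Since $8\sum_{j\ge0}(j+1)^{-2}<16$, we can fix points for which
$$(\mu-\mu_n)\varphi_j(g-g')\le16(j+1)^2b_jt\qquad\text{for all }j\ge0\text{ and }g,g'\in G.$$

For $g\ne g'$, let $j\ge0$ be the least index for which they share a cell of $\mathcal A_j$. Since $x^2\le\varphi_j(x)+x^4/b_j^2$,
$$\mu(g-g')^2\le\mu_n(g-g')^2+16(j+1)^2b_jt+\frac{C2^{4j}t^4}{b_j^2}\le\mu_n(g-g')^2+a_j^2,$$
where $a_j=C(j+1)2^{2j/3}t$.

Let $\mathcal A_j(g)$ denote the cell containing $g$. Using independent standard Gaussians, define
$$Y_g=n^{-1/2}\sum_{i=1}^n\tilde\gamma_i\,g(\tilde z_i)+\sum_{j=0}^Ja_j\,\xi_{j,\mathcal A_{j-1}(g)}.$$
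The pair above lies in different cells of $\mathcal A_{j-1}$, so $\mathbb E(Y_g-Y_{g'})^2\ge\mathbb E(X_g-X_{g'})^2$. Sudakov–Fernique and Lemma C.1(4) yield
$$\mathbb E\max_gX_g\le4\sqrt n\,t+\sum_ja_j\sqrt{2\log|\mathcal A_{j-1}|}\lesssim\sqrt n\,t\sum_{j\ge0}(j+1)2^{-j/3}\lesssim\sqrt n\,t.\qquad∎$$

All the lower bounds come from the following experiment.

**Lemma C.5 (Hidden Signs).** *Let $\mathcal G$ be a bounded class with complexity $\mathfrak R_{\mathcal G}$, and let $N\ge0$ and $\tau\in(0,1]$. There are points $x_1,\dots,x_n$ with the following property. Draw $\sigma$ uniformly from $\{\pm1\}^n$. Observe $N$ independent pairs $(I,b)$, where $I$ is uniform on $\{1,\dots,n\}$ and $b\in\{\pm1\}$ has conditional mean $\tau\sigma_I$. Put $L_\sigma(g)=\frac\tau n\sum_i\sigma_ig(x_i)$. Then every randomized rule $\hat g\in\mathcal G$ satisfies*
$$\mathbb E\Big[\sup_{\mathcal G}L_\sigma-L_\sigma(\hat g)\Big]\ge c\,\tau\,\mathfrak R_{\mathcal G}(N\tau^2).$$

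*Proof.* Let $n=1250\max\{1,\lceil N\tau^2\rceil\}$, and choose points with $\mathbb E\sup L_\sigma\ge0.9\,\tau\mathfrak R_{\mathcal G}(n)$. Let $m_i=\mathbb E[\sigma_i\mid\text{data}]$. Given the observed indices, the $m_i$ are independent and symmetric.

If index $i$ occurs $N_i$ times, the conditional mean of $|m_i|$ is the total variation distance between $N_i$ independent signs of mean $\tau$ and $N_i$ independent signs of mean $-\tau$. For one sign, the uncapped squared Hellinger distance is $2-2\sqrt{1-\tau^2}\le2\tau^2$, and this quantity is subadditive over products. Therefore
$$\mathbb E|m_i|\le\sqrt{2\tau^2N/n}\le1/25.$$
Lemma C.1(3), with weights $|m_i|$, and Jensen's inequality give
$$\mathbb EL_\sigma(\hat g)\le\frac\tau n\,\mathbb E\sup_g\sum_im_ig(x_i)\le\Big(\frac1{25}+\frac25\Big)\tau\,\mathfrak R_{\mathcal G}(n).$$
The expected gap is at least $0.4\,\tau\mathfrak R_{\mathcal G}(n)$. By Lemma C.1(1), $\mathfrak R_{\mathcal G}(n)\ge\mathfrak R_{\mathcal G}(N\tau^2)/1250$. ∎

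### C.2 Proof of Theorem 3.1

**Part (a).** A minimizer of $\hat p\,\ell(h,\cdot)$ has excess risk at most $2\|\hat p-p\|_{\mathcal F}$, so it suffices to bound this norm.

If $M\le N$, the real empirical measure has expected error at most $4\mathfrak R(N)\le8\mathfrak R(N+M)$. If $M>N$ and $N\tau^2\le1$, the synthetic empirical measure has expected error at most $4\mathfrak R(M)+4\tau\mathfrak R(1)\lesssim\Phi$.

Now assume $M>N$ and $N\tau^2>1$. Let $n_*$ be the least power of two with $n_*\ge N\tau^2$, and put $t=\mathfrak R(n_*)\le\mathfrak R(N\tau^2)$. Then $n_*<2N\tau^2$ and $\eta_{n_*}\lesssim\tau t$.

*Step 1: oracle weights.* Identify $p,p'$ with their densities with respect to a common measure. Define
$$u=(1-p/p')_+,\qquad v=(1-p'/p)_+,$$
each set to zero where its denominator vanishes. Then $p=(1-u)p'+vp$, and
$$\int u\,dp'=\int v\,dp=\mathrm{TV}(p,p')\le\tau,\qquad \int u^2dp'+\int v^2dp=\int\frac{(p-p')^2}{\max\{p,p'\}}\le8\tau^2.$$
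Let $\theta^\circ=\big((u(z'_i))_i,(v(z_i))_i\big)$. Then $\mathbb E\|\theta^\circ\|\le3\tau$, and
$$(p_{\theta^\circ}-p)f=(\hat p'-p')\big((1-u)f\big)+(\hat p_1-p)(vf).$$
Symmetrize both terms. Apply contraction to the first and Lemma C.1(3) to the second. This gives
$$\mathbb E\|p_{\theta^\circ}-p\|_{\mathcal F}\le4\mathfrak R(M)+4\big(\tau+2\sqrt{\tau n_*/N'}\big)t\lesssim\Phi.\tag{4}$$

*Step 2: the held-out sample.* Condition on $\mu$, which fixes the nets, and let $W_n=\|\hat p_2-p\|_{G_n}$. Symmetrization and Lemma C.4 give $\mathbb EW_n\le\eta_n/4$ when $C_0$ is large enough. The Efron–Stein inequality gives $\operatorname{Var}W_n\lesssim\mathfrak R(1)^2/N$.

By Lemma C.1(2), $\eta_n\ge\eta_1/2$. Group the indices by the integer $j\ge0$ for which $\eta_n\in[2^{j-1}\eta_1,2^j\eta_1)$. Let $n_j$ be the largest index in a nonempty group. Since the nets are nested, every $n$ in that group satisfies
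$$W_n-\eta_n\le W_{n_j}-\eta_{n_j}/2\le W_{n_j}-\mathbb EW_{n_j}-\eta_{n_j}/4.$$
Using $(x-a)_+\le x^2/(4a)$, we obtain
$$\mathbb E\max_n(W_n-\eta_n)_+\le\sum_j\frac{\operatorname{Var}W_{n_j}}{\eta_{n_j}}\lesssim\frac{\mathfrak R(1)^2}{N\eta_1}\lesssim\frac{\mathfrak R(1)}{\sqrt N}\lesssim\tau t.\tag{5}$$
The last inequality is Lemma C.1(2).

*Step 3: comparison with the oracle.* By Cauchy–Schwarz,
$$|(p_\theta-p_{\theta'})\phi|\le\sqrt2\,\|\theta-\theta'\|\,\|\phi\|_{L^2(\mu)}.$$
Apply this to the difference between $f$ and its nearest point in $G_n$. For large $C_0$ and every $n$,
$$\begin{aligned}\|p_\theta-p_{\theta'}\|_{\mathcal F}&\le\|p_\theta-p_{\theta'}\|_{G_n}+C_0\mathfrak R(n)\|\theta-\theta'\|\\&\le D(\theta)+D(\theta')+2\big[\eta_n+C_0\mathfrak R(n)\max\{\|\theta\|,\|\theta'\|\}\big].\end{aligned}$$
The minimum of the bracket over $n$ is $\max\{\Pi(\theta),\Pi(\theta')\}$. Since $\hat\theta$ minimizes (2),
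$$\|p_{\hat\theta}-p_{\theta^\circ}\|_{\mathcal F}\le4\big(D(\theta^\circ)+\Pi(\theta^\circ)\big).$$
Finally,
$$D(\theta^\circ)\le\|p_{\theta^\circ}-p\|_{\mathcal F}+\max_n(W_n-\eta_n)_+,\qquad\mathbb E\,\Pi(\theta^\circ)\le\eta_{n_*}+3C_0\tau t.$$
Together with (4) and (5), this proves (a).

**Part (b).** Apply Lemma C.5 to $\mathcal H$. Let $p_\sigma$ be the law of $(x_I,b)$, and let $p'$ be the same law with a fair sign $b$. Then $|dp_\sigma/dp'-1|\le\tau$, so $H(p_\sigma,p')\le\tau$.

The risk under $p_\sigma$ is $1-L_\sigma(h)$, and the synthetic sample is independent of $\sigma$. Hence $\mathcal E\gtrsim\tau\mathfrak R(N\tau^2)$.

Next apply the lemma with bias $1$ and $N+M$ observations, taking $p=p'=p_\sigma$. This gives $\mathcal E\gtrsim\mathfrak R(N+M)$.

**Part (c).** Let $z_0$ be the common zero, and apply Lemma C.5 to $\mathcal F$. Let $p_\sigma$ output $x_I$ if $b=1$ and $z_0$ otherwise. Let $\bar p$ be the same law with a fair sign. Then
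$$p_\sigma f=\bar pf+L_\sigma(f)/2.$$
Given estimates with uniform error $\epsilon$, maximizing the resulting estimate of $L_\sigma$ loses at most $4\epsilon$. The two choices used in (b) now give the two terms of $\Phi$. ∎

### C.3 Proof of Corollary 3.1.2

Let $A(n)=\sqrt n\,\mathfrak R(n)$. By Theorem 3.1 and Lemma C.1(2),
$$\mathcal E(N,0,\tau)\asymp\mathfrak R(N),\qquad\mathcal E(0,M,\tau)\asymp\tau\mathfrak R(1)+\mathfrak R(M).$$
When $N\tau^2\le1$, the proof of (a) shows that one source suffices. When $N\tau^2>1$,
$$\Phi\gtrsim\frac{A(1)}{\sqrt N}=\frac{A(1)}{A(N)}\,\mathfrak R(N).$$
The ratio is therefore bounded if $A$ is bounded.

If $A$ is unbounded, then $A(N)\to\infty$ by Lemma C.1(2). Fix $n$, set $\tau=\sqrt{n/N}$, and let $M\to\infty$. The ratio is at least $c\min\{A(N),\sqrt n\,\mathfrak R(1)\}/A(n)$. For large $N$ this equals $c\,\mathfrak R(1)/\mathfrak R(n)$, which is unbounded in $n$. ∎

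### C.4 Proof of Proposition 3.2

The two easy cases and inequality (4) used only $\mathrm{TV}\le\tau$. In the remaining case, intersect the partitions of Lemmas C.2 and C.3, with $k=n_*$ and $\rho=\tau^2$. Let $G$ contain $0$ and one function from each cell. Then $\log|G|\lesssim n_*\log^2(e/\tau)$, so Lemma C.4 gives
$$\mathbb E\|\hat p_2-p\|_G\lesssim\tau t\log(e/\tau).$$

Write $\|\theta\|_1=\frac1M\sum|u_i|+\frac1{N'}\sum|v_i|$. Let $\phi$ be the difference between a function and its representative. Splitting according to whether $|\phi|$ exceeds $Ct$ gives
$$|(p_\theta-p_{\theta'})\phi|\le Ct\|\theta-\theta'\|_1+2\sqrt{2\rho}\,\|\phi\|_{L^2(\mu)}\le Ct\|\theta-\theta'\|_1+C'\tau t.$$
Let $\hat\theta$ minimize $V(\theta)=\|p_\theta-\hat p_2\|_G+Ct\|\theta\|_1$. Then $\|p_{\hat\theta}-p_{\theta^\circ}\|_{\mathcal F}\le2V(\theta^\circ)+C'\tau t$. The claim follows from (4) and $\mathbb E\|\theta^\circ\|_1\le2\tau$. ∎

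## D TECHNICAL PROOFS FOR THE WASSERSTEIN DISTANCE

### D.1 Proof of Theorem 4.1

**Upper bound.** Splitting a geodesic into $k$ equal pieces shows that $\mathfrak R_{k\delta}\le k\mathfrak R_\delta$. Also, $\mathfrak R_\delta\le2\mathfrak R$.

Let $U$ have density $\zeta(s)=\prod_i\cos^2(\pi s_i/2)$ on $[-1,1]^d$. The function $\sqrt\zeta$ is Lipschitz on $\mathbb R^d$, and $\int(a\cdot\nabla\sqrt\zeta)^2=\pi^2\|a\|^2/4$. Hence the Hellinger distance between $\delta U$ and $\delta U+a$ is at most $2\|a\|/\delta$.

Take independent noise vectors $\xi_j$, distributed as $2^{j+1}wU$ for $1\le j<J$, with $\xi_J$ uniform on $[-\frac12,\frac12]^d$. Let $p_j$ and $p'_j$ be the laws of $(x+\xi_1+\dots+\xi_j,\ y)$ under $p$ and $p'$. Apply joint convexity of the uncapped squared Hellinger distance to the label-preserving coupling, and then data processing. This gives
$$H(p_j,p'_j)\le2^{-j}\quad(0\le j<J),$$
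where the case $j=0$ is vacuous. Moreover $p_J=p'_J$, since the last noise vector makes $x$ uniform.

Put $f_j(x,y)=f(x,y)-\mathbb Ef(x+\xi_{j+1},y)$. Then $p_jf_j=p_jf-p_{j+1}f$, so
$$pf=\sum_{j=0}^{J-1}p_jf_j+p_Jf.$$
Since $\|\xi_{j+1}\|\le4\sqrt d\,2^jw$, Jensen's inequality bounds the complexity of $\{f_j:f\in\mathcal F\}$ by $\lceil4\sqrt d\rceil\,\mathfrak R_{2^jw}$.

Adding noise to the data produces $N$ samples from $p_j$ and $M$ samples from $p'_j$. Theorem 3.1(a) then estimates $p_jf_j$ uniformly in $f$, with expected error at most $C\sqrt d\,\Psi_j$. The pooled sample estimates $p_Jf$ with expected uniform error at most $4\mathfrak R(N+M)$. Add these estimates and minimize over $\mathcal H$.

**Lower bound.** The term $\mathfrak R(N+M)$ follows by taking $p=p'$, as before. Fix $j$, and put $\tau=2^{-j}$ and $\delta=2^jw$. Apply Lemma C.5 to the increments $\Delta h(x,x')=h(x)-h(x')$. It gives pairs $(x_i,x'_i)$ at distance at most $\delta$.

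For $s\in\{-1,0,1\}$, define a measure on a shortest segment between them:
$$\nu_i^s=\frac{1+s\tau}4\,\delta_{x_i}+\frac{1-s\tau}4\,\delta_{x'_i}+\frac12\,\mathrm{Unif}[x_i,x'_i].$$
Parametrize the segment by $[0,1]$. The quantile function of $\nu_i^s$ is $2q-(1+s\tau)/2$, clipped to $[0,1]$. So $\nu_i^{\pm1}$ can be coupled to $\nu_i^0$ with displacement at most $\delta\tau/2\le w$.

Draw $I$ and $y$ uniformly. Under $p_\sigma$, draw $x\sim\nu_I^{y\sigma_I}$. Under $p'$, draw $x\sim\nu_I^0$. Then $\mathcal W_2(p_\sigma,p')\le w$, and the risk under $p_\sigma$ is $1-L_\sigma(\Delta h)/4$.

A sample from $p_\sigma$ can be simulated from one pair $(I,b)$. Draw $y$ uniformly. With probability $1/2$, let $x$ be uniform on segment $I$. Otherwise let $x=x_I$ if $b=y$, and $x=x'_I$ if $b\ne y$. Since $p'$ does not depend on $\sigma$, Lemma C.5 gives $\mathcal E_{\mathcal W}\gtrsim\tau\mathfrak R_\delta(N\tau^2)$. ∎

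### D.2 Proof of Corollary 4.1.1

A Hölder ball of order $0<s<d/2$ has sup-norm entropy $O(\epsilon^{-d/s})$ by the Kolmogorov–Tikhomirov bound. Dudley's integral then gives complexity $O(n^{-s/d})$. We claim that
$$\mathfrak R_\delta(n)\asymp\min\{\delta,n^{-1/d}\}\,n^{-(\beta-1)/d}.$$

One upper bound is $\mathfrak R_\delta\le2\mathfrak R$. For the other, write an increment as an integral of partial derivatives. These have Hölder order $\beta-1$ and coefficients at most $\delta$, so contraction applies. When $\beta=1$, the increments are simply bounded by $\delta$.

For the lower bound, take $n$ disjoint balls with centers $x_i$ and radius $\varrho\asymp n^{-1/d}$. Let $\psi$ be smooth, supported in the unit ball, and equal to the first coordinate on the ball of radius $1/2$. The class contains all signed sums of the bumps $c\varrho^\beta\psi((x-x_i)/\varrho)$. The pairs $(x_i,\ x_i+\min\{\delta,\varrho/2\}e_1)$ give the claim.

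With $n_j=4^{-j}N\ge Nw^2\ge1$ and $M$ sufficiently large,
$$\Psi_j\asymp\min\big\{w\,n_j^{-(\beta-1)/d},\ N^{-1/2}n_j^{1/2-\beta/d}\big\}.$$
The two expressions meet at $n=(Nw^2)^{d/(d-2)}\in[Nw^2,N]$, which is within a factor $4$ of some $n_j$. For $\beta>1$, the sequence decays geometrically on both sides of this point. Its sum and its maximum therefore both have the stated order.

For $\beta=1$, we have $\Psi_0\asymp w$, and synthetic data alone attains $O(w)$. ∎

## E PROOF FOR DOMAIN SHIFT

**Proof of Theorem 5.1.** The triangle inequality gives $H(p,p')\le\min\{2\tau,1\}$. Theorem 3.1(a) and the monotonicity of $\mathfrak R$ give an estimate of $p$ with expected error $O(\Phi)$. Adding $\|p-p^\star\|_{\mathcal F}\le4\kappa\mathfrak R(1)$ proves the upper bound.

Taking $p^\star=p$ gives the lower bound $c\Phi$. For the remaining term, apply Lemma C.5 with bias $\kappa$ and no observations. Let $p^\star=p_\sigma$, and let both $p$ and $p'$ have fair labels. All the data are then independent of $\sigma$, and the lemma gives $c\kappa\mathfrak R(1)$. The case $\tau\le\kappa$ is symmetric. ∎

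## F EXPANDED RELATED WORK

**Synthetic Data and Optimal Mixing.** Ben-David et al. (2010), Jain et al. (2024) and Shidani et al. (2026) analyze a scalar weight on the auxiliary source. Li and Zou (2026) show that mixed training by SGD has an error floor in linear regression. Xia and Klusowski (2026) bound the risk of synthetic oversampling by a complexity term plus a total variation term. Odunlami et al. (2026) study when training on a synthetic distribution transfers to the real one. Theorem 3.1 instead optimizes over all ways of using the two samples, and the discrepancy multiplies the complexity.

**Domain Adaptation and Transfer Learning.** Hanneke and Kpotufe (2024) distinguish weak and strong transfer through the relation between source and target excess risks. Convex losses on convex classes always fall in their weak regime. The Lipschitz class with the linear loss is convex, yet it gains polynomially here. There is no conflict, because Hellinger closeness carries information that the relation between risks does not record. Zhou and Yang (2025) and Zamolodtchikov (2026) obtain rates faster than either source in Hölder regression under covariate shift. Their sources share a regression function, whereas our generator may be wrong about the labels everywhere.

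**Reweighting and Distribution Estimation.** Adjusting weights minimally to match trusted statistics is survey calibration (Deville and Särndal, 1992). The closest general technique is distinguisher covering (Hu et al., 2022), which matches a net of test functions and characterizes a related sample complexity up to polynomial factors in the accuracy. For smoothness classes, the balance in Section 2 is the familiar bias–variance calculation for Besov integral probability metrics (Uppal et al., 2019). The selection of scale in (2) follows the idea of Goldenshluger and Lepski (2011). To our knowledge, the laws for arbitrary classes in Theorems 3.1 and 4.1 are new.

**Entropy Bounds.** Lemmas C.2 and C.3 are close to the dimension-free entropy estimates of Rudelson and Vershynin (2006) and use the same random extraction of coordinates. The minimax-and-vote step comes from sample compression (Moran and Yehudayoff, 2016), and its median form for real-valued classes appears in Hanneke et al. (2019).
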